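\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{clconv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Intersection disjunctions, one ray at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the multi-term intersection disjunction of Towle and
Luedtke, which relaxes a reverse convex set using a basic solution outside the
deleted convex set. The original proof represents a point once for each term
and averages the representations with multipliers supplied by Farkas' lemma.
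We instead remove the rays one at a time. Each step uses only the fact that a
convex set containing two points contains the segment between them. We also
reprove the two companion results: the two-term disjunction, and the theorem
that the relaxation has the same closed convex hull as the cone with the convex
set deleted. Each follows by examining the signs in a single linear inequality.

\medskip
\noindent\textbf{Keywords:} Reverse convex sets; intersection disjunctions;
recession cones; Minkowski sums
\end{abstract}

\section{Introduction}\label{sec:intro}

Deleting an open convex set $C \subseteq \R^n$ from a polyhedron $P$ leaves a
reverse convex set $P \setminus C$. A common way to find valid inequalities for
it is to relax $P$ to the simplicial cone $P^B$ of a basis $B$ and record where
the edges of this cone meet $C$. When the apex of the cone is in $C$, the result
is the intersection cut of Tuy~\cite{tuy} and Balas~\cite{balas71}.

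Towle and Luedtke~\cite{tl} showed that an apex outside $\cl(C)$ yields a
disjunction. Under an assumption on the edges that miss $C$, they obtain two
linear terms \cite[Theorem~1]{tl}. In general, they build a set
$T^C \subseteq C$ from the edges of $P^B$ and the recession cone of $C$. They
show that replacing $C$ by $T^C$ does not change $\clconv(P^B \setminus C)$
\cite[Theorem~2]{tl}, and they express $P^B \setminus T^C$ exactly as a
multi-term disjunction \cite[Theorem~5]{tl}. We regard this last result as the
main theorem of~\cite{tl}. It contains the two-term disjunction
(Remark~\ref{rem:twoterm}).

Our contribution is a simpler proof of that theorem and of its two companions,
each at full strength and without appeal to any result of~\cite{tl}. The
original proof of the main theorem expands a point in the generators of every
set in the disjunction. It then sets up a linear system for multipliers that
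cancel all unwanted summands at once, proves the system solvable by Farkas'
lemma, and checks the resulting double sum. We show that the cancellations need
not be simultaneous. Done one after another, each takes place on a line, and
there are no multipliers to find (Lemma~\ref{lem:rays}). The original proof of
the convex hull theorem has three cases, two of which end in limits. Ours has one
case and no limit. For the two-term disjunction the gain is more modest, since
its original proof is already short.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:example}
illustrates the idea. Section~\ref{sec:review} fixes the setting. We treat the
two-term disjunction in Section~\ref{sec:two}, the convex hull theorem in
Section~\ref{sec:inner}, and the main theorem in Section~\ref{sec:multi}. The
three proofs are independent of one another.

\subsection{Related literature}\label{sec:lit}

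Glover~\cite{glover} used recession information to strengthen intersection
cuts. Balas~\cite{balas79} developed the theory that turns a union of polyhedra
into cutting planes. Sen and Sherali~\cite{ss} studied closed convex hulls of
reverse convex sets through linear disjunctions. We adopt their disjunctive
viewpoint in Section~\ref{sec:two}, where the complement of $C$ is treated one
halfspace at a time.

The closest work is~\cite{tl}, and we know of no other proofs of its theorems.
All three theorems below, and the sets in their statements, are due to Towle and
Luedtke. We keep two features of their proof of the main theorem. One is the
passage to complements. The other is the comparison of $S_k^C$ with
$T^C - \cone(r^k)$ \cite[Proposition~5]{tl}, which rests on their observation
that the latter set contains the apex. We prove the part of this comparison that
we need.

Placing a point between two others on a line is a standard device in convexity.
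Kaibel~\cite{kaibel}, for instance, uses it to prove that polyhedral cones are
finitely generated. What we add is the observation that repeating this step
gives the whole multi-term disjunction.

\subsection{A motivating example}\label{sec:example}

Let $K$ be convex, let $r$ be a vector, and let $x \notin K$. The halflines
from $x$ in the directions $-r$ and $r$ cannot both meet $K$. Hence
\[
  x \notin K + \cone(r) \qquad\text{or}\qquad x \notin K - \cone(r).
\]
For $K = (\alpha,\beta) \subseteq \R$ and $r = 1$, this says that
$x \le \alpha$ or $x \ge \beta$. The multi-term disjunction comes from applying
this alternative once for each edge of $P^B$ that enters and then leaves $C$.

\section{Review of the setting}\label{sec:review}

Let $P = \{x \in \R^n_+ \colon Ax = b\}$, where $A$ has full row rank. Fix a
basis $B$ with basic solution $\bar x$ and nonbasic index set $N$. Dropping the
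sign constraints on the basic variables gives a cone $P^B \supseteq P$ with apex
$\bar x$ and linearly independent edge directions $r^j$, $j \in N$. We translate
$\bar x$ to the origin, which leaves the nonbasic coordinates unchanged. Thus
$P^B$ consists of the points
\[
  x = \sum_{j \in N} x_j r^j, \qquad x_j \ge 0 \ \text{ for all } j \in N.
\]

Throughout, $C$ is open and convex, and $0 \notin \cl(C)$. For each $j \in N$,
the set $\{t \ge 0 \colon t r^j \in C\}$ is either empty or an interval
$(\alpha_j,\beta_j)$ with $0 < \alpha_j < \beta_j \le +\infty$. Put $j$ in $N_0$
if it is empty, in $N_1$ if it is unbounded, and in $N_2$ otherwise. Let
$N_{12} := N_1 \cup N_2$. As in~\cite{tl}, we set $\alpha_j = +\infty$ and
$\beta_j = -\infty$ for $j \in N_0$, and a fraction with an infinite denominator
is zero. We take $C$ to be nonempty; otherwise $N = N_0$ and all three theorems
are trivial.

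We use three textbook facts
\cite[Corollary~8.3.1, Theorem~11.2, and Corollary~11.5.1]{rock}.
\begin{itemize}
\item[(F1)] If the open convex set $C$ contains a halfline with direction $d$,
  then $d$ belongs to the convex cone
  $\recc(C) := \{q \colon C + tq \subseteq C \text{ for all } t \ge 0\}$.
  In particular, $r^j \in \recc(C)$ for $j \in N_1$.
\item[(F2)] If $x \notin C$, some linear function $f$ satisfies $f(z) < f(x)$
  for all $z \in C$.
\item[(F3)] The closed convex hull of a set is the intersection of the closed
  halfspaces that contain it.
\end{itemize}
The proof of the main theorem needs only the last sentence of (F1).

\medskip
\noindent\textbf{Notation.} For an interval $I$ and a vector $r$, we write
$Ir := \{tr \colon t \in I\}$. Sums and differences of sets are taken
elementwise. The convex hull of the empty set is empty, and the cone generated
by no vectors is $\{0\}$.

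\section{The two-term intersection disjunction}\label{sec:two}

The two-term disjunction requires the following condition, which is not imposed
in Section~\ref{sec:recc}.

\begin{assumption}\label{ass:one}
Every $r^j$ with $j \in N_0$ is a recession direction of $C$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{tl}}]\label{thm:two}
If Assumption~\ref{ass:one} holds, then each $x \in P^B \setminus C$ satisfies
\begin{equation}\label{eq:two}
  \sum_{j \in N} \frac{x_j}{\alpha_j} \le 1
  \qquad\text{or}\qquad
  \sum_{j \in N} \frac{x_j}{\beta_j} \ge 1 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $x_j > 0$ for some $j \in N_{12}$, as otherwise the first sum is
zero. Take $f$ from (F2) and let $\delta := f(x)$. Since $f$ is bounded above on
$C$, Assumption~\ref{ass:one} gives $f(r^j) \le 0$ for $j \in N_0$. For
$j \in N_{12}$ and any $t_j \in (\alpha_j,\beta_j)$, we have
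$f(r^j) < \delta/t_j$. Therefore
\[
  \delta = \sum_{j \in N} x_j f(r^j)
  < \delta \sum_{j \in N_{12}} \frac{x_j}{t_j},
\]
and so $\delta \ne 0$. Divide by $\delta$. If $\delta < 0$, letting
$t_j \to \alpha_j$ gives the first inequality. If $\delta > 0$, letting
$t_j \to \beta_j$ gives the second.
\end{proof}

The two terms thus correspond to the two sides of the separating hyperplane on
which the apex can lie.

\section{Intersection disjunctions with recession directions}\label{sec:recc}

We first define the inner approximation $T^C$ and show that it preserves the
closed convex hull. We then decompose its complement.

\subsection{Approximating $C$ from inside}\label{sec:inner}

Define
\begin{align*}
  T^C &:= \conv\Big(\bigcup_{j \in N_{12}} (\alpha_j,\beta_j) r^j\Big)
          + \recc(C), &
  R^C &:= \conv\Big(\bigcup_{j \in N_1} (\alpha_j,\beta_j) r^j\Big)
          + \recc(C).
\end{align*}
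These sets are convex, and $R^C \subseteq T^C \subseteq C$.

\begin{theorem}[{\cite[Theorem~2]{tl}}]\label{thm:hull}
The sets $P^B \setminus C$, $P^B \setminus T^C$, and $P^B \setminus R^C$ have
the same closed convex hull.
\end{theorem}

\begin{proof}
Let $f(x) \le \delta$ be a linear inequality valid for $P^B \setminus C$, and
let $y \in P^B$ violate it. Because the three sets are nested, by (F3) it is
enough to show that $y \in R^C$.

We have $\delta \ge 0$, since $0 \in P^B \setminus C$. Every point of $P^B$
that violates the inequality is in $C$. So if $d \in P^B$ and $f(d) > 0$, then
$td \in C$ for all large $t$, and $d \in \recc(C)$ by (F1). Taking $d = r^j$
shows that $U := \{j \in N \colon f(r^j) > 0\}$ is a subset of $N_1$.

Choose $s$ with $\delta < s < f(y)$. Let
$\sigma := \sum_{j \in U} y_j f(r^j) \ge f(y)$, and let
\[
  z := \frac{s}{\sigma} \sum_{j \in U} y_j r^j
     = \sum_{j \in U} \frac{y_j f(r^j)}{\sigma} \cdot \frac{s\, r^j}{f(r^j)} .
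\]
This is a convex combination of the points $s r^j / f(r^j)$, $j \in U$. Each of
them has $f$-value $s > \delta$ and so lies in $(\alpha_j,\beta_j) r^j$.
Moreover, $y - z \in P^B$ because $s < \sigma$, and $f(y-z) = f(y) - s > 0$.
Hence $y - z \in \recc(C)$, and $y \in R^C$.
\end{proof}

\subsection{The multi-term disjunction}\label{sec:multi}

Relabel the indices so that $N_2 = \{1,\dots,p\}$, where $p = 0$ is allowed. The
terms of the disjunction are the complements in $P^B$ of the sets
\begin{align*}
  S_0^C &:= \conv\Big(\bigcup_{j \in N_{12}} (\alpha_j,+\infty) r^j\Big)
            + \recc(C), \\
  S_k^C &:= \conv\Big(\bigcup_{j \in N_2} [0,\beta_j) r^j\Big)
            - \cone(r^k) + \recc(C), \qquad k = 1,\dots,p .
\end{align*}

\begin{theorem}[{\cite[Theorem~5]{tl}}]\label{thm:multi}
We have $T^C = \bigcap_{k=0}^p S_k^C$. Consequently,
\[
  P^B \setminus T^C = \bigcup_{k=0}^{p} \big(P^B \setminus S_k^C\big).
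\]
\end{theorem}

The proof iterates the example of Section~\ref{sec:example}.

\begin{lemma}\label{lem:rays}
Let $K$ be a convex set. If $x \in K + \cone(r^1,\dots,r^p)$ and
$x \in K - \cone(r^k)$ for $k = 1,\dots,p$, then $x \in K$.
\end{lemma}

\begin{proof}
Let $K_k := K + \cone(r^1,\dots,r^k)$, and suppose $x \in K_k$ with $k \ge 1$.
Then $x - \mu r^k \in K_{k-1}$ for some $\mu \ge 0$. By hypothesis,
$x + \eta r^k \in K \subseteq K_{k-1}$ for some $\eta \ge 0$. The point $x$ lies
between these two points of the convex set $K_{k-1}$, so $x \in K_{k-1}$.
Descending from $k = p$, we reach $x \in K_0 = K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Lemma~\ref{lem:rays} with $K = T^C$, we need only the inclusions
\begin{align}
  T^C &\subseteq S_0^C \subseteq T^C + \cone(r^1,\dots,r^p), \label{eq:s0} \\
  T^C &\subseteq S_k^C \subseteq T^C - \cone(r^k), \qquad k = 1,\dots,p.
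  \label{eq:sk}
\end{align}
All of these sets are convex and closed under adding $\recc(C)$, and
$T^C - \cone(r^k)$ is also closed under adding $-\cone(r^k)$. So each inclusion
need only be checked on the segments that define the smaller set.

For \eqref{eq:s0}, note that $(\alpha_j,+\infty) r^j$ equals
$(\alpha_j,\beta_j) r^j$ if $j \in N_1$, and equals
$(\alpha_j,\beta_j) r^j + \cone(r^j)$ if $j \in N_2$.

For \eqref{eq:sk}, the segment $(\alpha_j,\beta_j) r^j$ lies in
$\recc(C) \subseteq S_k^C$ if $j \in N_1$, and in
$[0,\beta_j) r^j \subseteq S_k^C$ if $j \in N_2$. Finally, $T^C - \cone(r^k)$
contains $0$, because $T^C$ contains a positive multiple of $r^k$. It also
contains $(\alpha_j,\beta_j) r^j$, and hence $[0,\beta_j) r^j$, for each
$j \in N_2$.
\end{proof}

In~\cite{tl}, the theorem appears under the standing assumption
$\recc(C) \subseteq \recc(P^B)$. Neither their proof of it nor ours uses that
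assumption.

\begin{remark}\label{rem:twoterm}
Theorem~\ref{thm:multi} gives a second proof of Theorem~\ref{thm:two}. Let
Assumption~\ref{ass:one} hold, and let $x \in P^B$ satisfy
$u := \sum_{j \in N} x_j/\alpha_j > 1$ and
$\ell := \sum_{j \in N} x_j/\beta_j < 1$. The vector
$\sum_{j \in N_{12}} x_j r^j$ is a convex combination of the points
$u \alpha_j r^j$, $j \in N_{12}$. The vector $\sum_{j \in N_2} x_j r^j$ is zero
or a convex combination of the points $\ell \beta_j r^j$, $j \in N_2$. In both
cases the rest of $x$ is in $\recc(C)$. Thus $x \in S_k^C$ for $k = 0,\dots,p$,
and so $x \in T^C \subseteq C$.
\end{remark}

\begin{remark}\label{rem:ordered}
The proof of Lemma~\ref{lem:rays} needs $x + \eta r^k$ to lie only in $K_{k-1}$,
not in $K$. Theorem~\ref{thm:multi} therefore remains true when each $S_k^C$
with $k \ge 1$ is enlarged to
\[
  \widehat S_k^C := S_k^C + \cone(r^1,\dots,r^{k-1}).
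\]
Every ordering of $N_2$ thus gives a disjunction with the same union, whose terms
are contained in the original ones.
\end{remark}

\begin{example}
The containment in Remark~\ref{rem:ordered} can be strict. Let $P^B = \R^2_+$,
with $r^1$ and $r^2$ the unit vectors, and let
$C = \{x \in \R^2 \colon 1 < x_1 + x_2 < 2,\ x_1 > -1,\ x_2 > -1\}$. Then
$N_2 = \{1,2\}$ and $\recc(C) = \{0\}$. We find
\[
  P^B \setminus S_2^C = \{x \in \R^2_+ \colon x_1 + x_2 \ge 2\},
  \qquad
  P^B \setminus \widehat S_2^C = \{x \in \R^2_+ \colon x_2 \ge 2\}.
\]
\end{example}

\section{Discussion and further questions}

Lemma~\ref{lem:rays} holds for any convex set and any finite list of vectors in
a real vector space. It involves no topology, duality, or linear independence.
The cone $P^B$ and the set $C$ enter the main theorem only through the inclusions
\eqref{eq:s0} and~\eqref{eq:sk}.

The terms $P^B \setminus S_k^C$ need not be convex. To generate cuts, Towle and
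Luedtke relax each term to a polyhedron and give extended formulations of these
relaxations \cite[Sections~4.2 and~4.4]{tl}. We have not revisited that part of
their work. It would be interesting to know whether relaxing the smaller terms
of Remark~\ref{rem:ordered} leads to stronger cuts for $P \setminus C$, and if
so, how the rays should be ordered.

\end{document}
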